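\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}
\newcommand{\B}{\mathbf{B}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tu}{T_{\mathrm{unif}}}

\title[The Lipschitz threshold]{On the Lipschitz threshold for uniform null-controllability of transport-diffusion equations with vanishing viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35B25, 35K05, 93B05, 93C20}
\keywords{Uniform controllability; Cost of control; Flushing condition; H\"older velocity; Carleman estimates; Quasimodes}

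\begin{document}

\begin{abstract}
We study how the null-controllability cost of a transport-diffusion equation with viscosity $\eps$ and Neumann conditions depends on the regularity of the velocity, in dimension $d\ge2$. Velocities may be time-dependent and compressible, and the control region misses a ball. First, we prove that flushing does not imply uniform controllability under any concave modulus of continuity weaker than Lipschitz. For a Baire-generic perturbation of a smooth velocity having such a modulus, the cost is not $e^{O(1/\eps)}$ for any control time. Second, when the control acts near the whole boundary, we find the optimal exponents for flushing velocities of class $C^\alpha$, $0\le\alpha<1$. The cost in fixed time is at most $\exp(C\eps^{-2/(1+\alpha)})$, it is at most polynomial after a time $C\eps^{-(1-\alpha)/(1+\alpha)}$, and neither exponent can be lowered. In the same geometry, the worst uniform control time of tangential Lipschitz velocities with a given flushing function is proportional to their Lipschitz norm.
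\end{abstract}

\maketitle

\section{Introduction and main results}

A weakly diffusing quantity carried by a fluid obeys a transport-diffusion equation, and in many models the velocity of the fluid is less regular than Lipschitz. We examine what this loss of regularity does to the cost of driving the quantity to zero.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded $C^2$ domain with boundary $\Gamma$ and outward normal $\n$. Let $\omega\subset\Omega$ be open and nonempty, and write $A_T=A\times(0,T)$ for any set $A$. For $\eps\in(0,1]$ and $\B\in L^\infty(\R^{d+1})^d$, consider
\begin{equation}\label{state}
\left\{\begin{aligned}
\partial_ty-\eps\Delta y+\B(x,t)\cdot\nabla y&=u\mathbf 1_\omega&&\text{in }\Omega_T,\\
\partial_\n y&=0&&\text{on }\Gamma_T,\\
y(\cdot,0)&=y_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
together with its adjoint system, understood in the weak sense:
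\begin{equation}\label{adj}
\left\{\begin{aligned}
\partial_t\varphi+\eps\Delta\varphi+\nabla\cdot(\varphi\B)&=0&&\text{in }\Omega_T,\\
(\eps\nabla\varphi+\varphi\B)\cdot\n&=0&&\text{on }\Gamma_T,\\
\varphi(\cdot,T)&=\varphi_T&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}

\begin{definition}
The cost of null-controllability and the uniform control time are
\[
\K(\eps,T,\B):=\sup_{\varphi_T\in L^2(\Omega)\setminus\{0\}}\frac{\|\varphi(\cdot,0)\|_{L^2(\Omega)}}{\|\varphi\|_{L^2(\omega_T)}},
\]
\[
\Tu(\B):=\inf\Big\{T>0:\limsup_{\eps\to0}\K(\eps,T,\B)<\infty\Big\}.
\]
\end{definition}

By duality, $\K$ is the least constant such that every $y_0$ can be driven to zero at time $T$ with $\|u\|_{L^2(\omega_T)}\le\K\|y_0\|_{L^2(\Omega)}$.

For Dirichlet conditions, Guerrero and Lebeau \cite{GL} proved that $\Tu$ is finite when $\B$ is Lipschitz and its trajectories leave the uncontrolled region in bounded time. Et-Tahri, B\'arcena-Petisco, Boutaayamou and Maniar \cite{EBBM} considered \eqref{state} with a tangential velocity, that is, $\B\cdot\n=0$ on $\Gamma$. They record how the Carleman parameter depends on $\B$: it grows linearly with $\|\nabla\B\|_\infty$. Their control time therefore involves $\|\B\|_{W^{1,\infty}}$, and they leave open the study of velocities that are only bounded. A small and rapid oscillation makes this norm large and hardly changes the time at which trajectories reach $\omega$. This suggests the following question.

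\begin{quote}
\emph{Is the Lipschitz norm in the control time an artifact of Carleman estimates, or can small oscillations of the velocity really destroy uniform controllability?}
\end{quote}

We show that they can, and we measure by how much. The lower bounds use the first of the following assumptions, and the upper bounds use the second:
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} there is an open ball $D$ with $\overline D\subset\Omega\setminus\overline\omega$;
\item\label{H2} $\Omega\setminus\omega$ is compact, that is, the control acts near all of $\Gamma$.
\end{enumerate}
Some control near $\Gamma$ is needed for a tangential velocity to be flushing, because $\Gamma$ is invariant under its flow; see \cite[Remark 2]{EBBM2}. We express flushing through a Lyapunov function, which makes sense even if trajectories are not unique.

\begin{definition}
We say that $\B$ satisfies the flushing condition \eqref{F}, with flushing function $f$, if $f\in C^2_b(\R^{d+1})$ and, for some open set $U\supset\Omega\setminus\omega$,
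\begin{equation}\label{F}
\partial_tf+\B\cdot\nabla f\ge1\quad\text{a.e. in }U\times(0,\infty).\tag{$\mathcal F$}
\end{equation}
\end{definition}

For continuous $\B$, no trajectory can then stay in $U$ longer than $\sup f-\inf f$. All fields close to $\B$ in $L^\infty$ satisfy \eqref{F} with the function $2f$.

\begin{notation}
A modulus is a continuous, increasing, concave function $\mu$ on $[0,\infty)$ with $\mu(0)=0$. For a field $Z$ on $\R^{d+1}$, we set
\[
\|Z\|_\mu=\|Z\|_\infty+\sup_{z\ne z'}\frac{|Z(z)-Z(z')|}{\mu(|z-z'|)}.
\]
The choice $\mu(s)=s^\alpha$ gives the norm of $C^\alpha$ for $0<\alpha<1$, and that of $W^{1,\infty}$ for $\alpha=1$. For $\alpha=0$, we read $C^\alpha$ as $L^\infty$. Under \ref{H1}, $\X^\infty$ is the Fr\'echet space of fields in $C_b^\infty(\R^{d+1})^d$ that vanish for $x\notin D$. Its closures for $\|\cdot\|_\mu$ and in $C^\alpha$ are denoted by $\X_\mu$ and $\X^\alpha$.
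\end{notation}

Our first result shows that no weaker modulus can replace the Lipschitz assumption.

\begin{theorem}\label{T1}
Assume the following conditions:
\begin{enumerate}[label=(\arabic*)]
\item $d\ge2$ and \ref{H1} holds,
\item $\B_0\in C_b^\infty(\R^{d+1})^d$,
\item $\mu$ is a modulus with $\mu(s)/s\to\infty$ as $s\to0$.
\end{enumerate}
Then, for every $Z$ in a dense $G_\delta$ subset of $\X_\mu$,
\[
\limsup_{\eps\to0}\ \eps\log\K(\eps,T,\B_0+Z)=+\infty\quad\text{for every }T>0.
\]
\end{theorem}

\begin{example}\label{Ex}
Let $\omega$ be all of $\Omega$ except a small closed ball. Let $\B_0\in C_c^\infty(\Omega)^d$ equal the first basis vector $e_1$ near that ball, and let $\mu(s)=s\log(1/s)$ for small $s$. If $Z\in\X_\mu$ and $\|Z\|_\mu<1/2$, then $\B_0+Z$ is tangential and satisfies \eqref{F}. Its trajectories are unique, and they cross the uncontrolled ball with speed at least $1/2$ in the direction $e_1$. Nevertheless, $\Tu(\B_0+Z)=+\infty$ for generic such $Z$.
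\end{example}

The second result gives the optimal exponents for H\"older and bounded velocities.

\begin{theorem}\label{T2}
Let $d\ge2$, $0\le\alpha<1$ and $\gamma=\frac{1-\alpha}{1+\alpha}$, so that $1+\gamma=\frac2{1+\alpha}$.
\begin{enumerate}[label=(\arabic*)]
\item Assume \ref{H2} and $\B\in C^\alpha$. For every $T>0$, there is $C$ such that
\[
\K(\eps,T,\B)\le\exp(C\eps^{-1-\gamma})\quad\text{for }\eps\in(0,1].
\]
If \eqref{F} holds, there is $C$ such that, for $\eps$ small enough,
\[
\K(\eps,T,\B)\le C\eps^{-d/2}\quad\text{for all }T\ge C\eps^{-\gamma}.
\]
The factor $\eps^{-d/2}$ can be dropped if $\B$ is also tangential with bounded divergence.
\item Assume \ref{H1} and $\B_0\in C_b^\infty(\R^{d+1})^d$. For every $Z$ in a dense $G_\delta$ subset of $\X^\alpha$ and every $\delta>0$, there are arbitrarily small $\eps$ such that
\[
\K(\eps,T,\B_0+Z)\ge\exp(\eps^{-1-\gamma+\delta})\quad\text{for all }T\le\eps^{-\gamma+\delta}.
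\]
\end{enumerate}
\end{theorem}

The third result concerns the Lipschitz class itself.

\begin{theorem}\label{T3}
Let $d\ge2$.
\begin{enumerate}[label=(\arabic*)]
\item Assume \ref{H2}. If $\B\in W^{1,\infty}$ is tangential and satisfies \eqref{F}, then $\Tu(\B)\le C(1+\|\B\|_{W^{1,\infty}})$, where $C$ depends only on $\Omega$, $\omega$ and $f$.
\item Assume \ref{H1} and $\B_0\in C_b^\infty(\R^{d+1})^d$. There are $c,\Lambda_0>0$ such that, for all $\Lambda\ge\Lambda_0$ and $\delta>0$, some $Z\in\X^\infty$ satisfies
\[
\|Z\|_\infty\le\delta,\qquad\|Z\|_{W^{1,\infty}}\le\Lambda,\qquad\Tu(\B_0+Z)\ge c\Lambda.
\]
\end{enumerate}
\end{theorem}

Both \ref{H1} and \ref{H2} hold in Example \ref{Ex}, so the upper and lower bounds apply to the same velocities.

\begin{remark}
The lower bounds use the boundary condition only through Lemma \ref{basic}. They therefore hold for Dirichlet conditions as well, which is the setting of \cite{GL}. Our perturbations depend on time and are not divergence free. In Theorem \ref{T1}, one can take $Z=W(x)+R(x,t)$ with $R$ arbitrarily small in $C^\infty$; see Remark \ref{steady}.
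\end{remark}

The uniform control problem was introduced by Jean-Michel Coron and Sergio Guerrero \cite{CG}. Its minimal time for a constant velocity on an interval was found recently by Kai Koike and Vincent Laheurte \cite{KL}. Neumann and Robin conditions are treated in \cite{BP,EBBM,EBBM2}, always for Lipschitz velocities. The closest lower bounds are those of Camille Laurent and Matthieu L\'eautaud \cite{LL}. For steady gradient fields, they show that the ratio of $\Tu$ to the flushing time can be arbitrarily large. In their examples $\Tu$ is finite, and the ratio grows because the speed increases, the control region shrinks or the metric varies. After their Theorem 1.6, they raise the possibility of a bound depending only on the supremum of the velocity. Theorem \ref{T3} excludes this for general time-dependent velocities, although it does not decide the gradient case.

The optimality of Carleman exponents has a separate history. Meshkov \cite{Me} constructed fast-decaying solutions with complex potentials. Duyckaerts, Zhang and Zuazua \cite{DZZ} used such solutions to prove the sharpness of observability constants for systems. For recent examples with real potentials, including those of Frank and Ivanisvili, see \cite{KX} and its references. Here the equation is real and scalar, and the only coefficient at our disposal is a small drift with a prescribed modulus of continuity.

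Our main contribution is the lower bound, which is proved in three stages. We first build a steady oscillating field, using a corrugation as in convex integration \cite{Gr}. For a Gaussian weight, it makes the sign condition behind Carleman estimates fail above \emph{every} point of a ball. H\"ormander's construction \cite[Chapter VI]{Ho} then gives a quasimode at each point. Next, we add these quasimodes with random coefficients. The result is a real approximate solution that is quantitatively nondegenerate on a grid of times. This resembles Donaldson's use of peak sections \cite{Do}, but polynomial bounds are enough for us. Finally, we absorb the error into the velocity. Absorbing an error into a coefficient is classical in counterexamples to unique continuation \cite{Al}. The difficulty here is that the real solution has a large zero set and the correction must be in divergence form.

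The upper bounds combine known tools: mollification of H\"older coefficients, as in \cite{Vo,BG}, a Carleman estimate with a source in $H^{-1}$, as in \cite{IY}, the telescoping argument of \cite{Mi}, and dissipation, as in \cite{GL,EBBM}. For $\alpha=0$, the bound $\exp(C\eps^{-2})$ is classical \cite{FGGP}. We include short proofs to keep track of the constants.

The paper is organized as follows. Section \ref{S2} contains preliminaries. Section \ref{S3} proves the Carleman and dissipation estimates, and Section \ref{S4} constructs the concentrated solutions. The theorems are proved in Section \ref{S5}, and the last section lists open problems.

\section{Some preliminary results}\label{S2}

An unlabelled norm is an $L^2$ norm, and $\nabla$, $\Delta$ act on $x$ unless stated otherwise.

\begin{lemma}\label{basic}
Solutions of \eqref{adj} satisfy
\begin{equation}\label{energy}
\|\varphi(t)\|\le\exp\Big(\frac{\|\B\|_\infty^2(t'-t)}{4\eps}\Big)\|\varphi(t')\|,\qquad t\le t'.
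\end{equation}
Moreover, $\K$ is nonincreasing in $T$, and for all $\eps,T,A>0$ the set $\{\B:\K(\eps,T,\B)>A\}$ is open in $L^\infty$.
\end{lemma}

\begin{proof}
We have
\[
\frac12\frac d{dt}\|\varphi\|^2=\eps\|\nabla\varphi\|^2+\int_\Omega\varphi\B\cdot\nabla\varphi\ge-\frac{\|\B\|_\infty^2}{4\eps}\|\varphi\|^2,
\]
which gives \eqref{energy}. Monotonicity follows by restricting solutions to a shorter interval. The same energy computation, applied to a difference, shows that for fixed $\varphi_T$ the map $\B\mapsto\varphi$ is continuous from $L^\infty$ to $C([0,T];L^2(\Omega))$. Hence $\|\varphi(0)\|>A\|\varphi\|_{L^2(\omega_T)}$ is an open condition.
\end{proof}

For a parameter $M\ge1$, we use the change of variables
\begin{equation}\label{scale}
h=\frac\eps M,\quad\tau=-Mt,\quad\psi(x,\tau)=\varphi(x,t),\quad b(x,\tau)=-\frac{\B(x,t)}M.
\end{equation}
It turns the equation in \eqref{adj} into
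\[
P_b\psi:=\partial_\tau\psi-h\Delta\psi+\nabla\cdot(b\psi)=0.
\]
Let $\Phi=-\frac\kappa2|x-x_*|^2+\phi(\tau)$ and $q=\nabla\Phi=-\kappa(x-x_*)$. A direct computation gives
\begin{equation}\label{conj}
P_\Phi:=e^{-\Phi/h}P_be^{\Phi/h}=\partial_\tau-h\Delta+V\cdot\nabla-\frac Eh+(\nabla\cdot b)+d\kappa,
\end{equation}
where
\[
V=b-2q,\qquad E=-\phi'+|q|^2-b\cdot q.
\]

\section{Carleman estimate and dissipation for rough velocities}\label{S3}

In this section we assume \ref{H2}. The relevant measure of regularity is
\[
\Lambda_\eps(\B):=\inf_{\B_1\in W^{1,\infty}}\Big(1+\|\B_1\|_{W^{1,\infty}}+\eps^{-1}\|\B-\B_1\|_\infty^2\Big).
\]

\subsection{Carleman estimate}
Take $\kappa=1$, $\phi=\tau^2$ and $\operatorname{dist}(x_*,\Omega)\ge2$ in \eqref{conj}. Fix $L$ such that $L^2/4\ge3+\frac12\max_{\overline\Omega}|x-x_*|^2$.

\begin{lemma}\label{carl}
There are $\delta,h_0,C>0$ with the following property. Let $\|b\|_{W^{1,\infty}}\le\delta$ and $h\le h_0$, and let $v\in L^2_\tau H^1_x$ have compact support in $\Omega\times(-L,L)$. If $P_\Phi v=F+h\nabla\cdot G$ with $F,G\in L^2(\R^{d+1})$, then
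\[
\|v\|\le C\sqrt h\,(\|F\|+\|G\|).
\]
\end{lemma}

\begin{proof}
Write $P_\Phi=L_1+L_2+(\nabla\cdot b)$, with $L_1=-h\Delta-E/h$ and $L_2=\partial_\tau+V\cdot\nabla+d$. Let $z\in L^2_\tau H^2_x\cap H^1_\tau L^2_x$ be supported where $\operatorname{dist}(x,\Omega)\le1$ and $|\tau|\le L$. Since $\nabla\cdot V=2d+\nabla\cdot b$, integration by parts yields
\begin{align*}
2(L_1z,L_2z)={}&h\iint\big(2\nabla z\cdot DV\,\nabla z-(\nabla\cdot b)|\nabla z|^2\big)\\
&+\frac1h\iint\big(\partial_\tau E+V\cdot\nabla E+E\,\nabla\cdot b\big)z^2.
\end{align*}
Here $DV=2I+O(\delta)$. The last bracket equals $4|q|^2-2+O(\delta)$, which is at least $1$ for small $\delta$. Thus, for small $h$,
\begin{equation}\label{carl0}
\|z\|\le2\sqrt h\,\|P_\Phi z\|.
\end{equation}

Testing the equation of $v$ against $v$ gives
\[
h\|\nabla v\|\le C_1(\|v\|+h\|F\|+h\|G\|).
\]
Let $J$ be a spatial mollifier of radius $h/(2C_1)$. Then
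\[
\|v-Jv\|\le\tfrac12(\|v\|+h\|F\|+h\|G\|).
\]
The commutator $[V\cdot\nabla,J]$ is bounded in $L^2$ uniformly in $h$, by Friedrichs' lemma. So is $h^{-1}[E,J]$ on functions supported in $\Omega$, since $E$ is locally Lipschitz. Hence $\|P_\Phi Jv\|\le C(\|F\|+\|G\|+\|v\|)$. We apply \eqref{carl0} to $z=Jv$ and absorb the terms in $\|v\|$.
\end{proof}

\begin{proposition}\label{upper}
There is $C=C(\Omega,\omega)$ such that, for all $\B\in L^\infty$, $\eps\in(0,1]$ and $T>0$,
\[
\K(\eps,T,\B)\le\exp\Big(\frac C\eps\Big(\Lambda_\eps(\B)+\frac1T\Big)\Big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: An interpolation inequality.} Let $M\ge C\Lambda_\eps(\B)$ with $C$ large. After \eqref{scale}, we have $b=b_1+b_2$ with
\[
\|b_1\|_{W^{1,\infty}}\le\delta,\qquad\|b_2\|_\infty^2\le\delta h,
\]
where $\delta$ and $h\le1/M$ are as small as we wish. Let $\psi$ be a rescaled solution of \eqref{adj} on a time interval of length $2L$, which we translate to $(-L,L)$.

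Choose cut-offs $\chi\in C_c^\infty(\Omega)$, equal to $1$ near $\Omega\setminus\omega$, and $\vartheta\in C_c^\infty(-L,L)$, equal to $1$ on $[-L/2,L/2]$. Then
\[
P_{b_1}(\chi\vartheta\psi)=\chi\vartheta'\psi+\vartheta(b\cdot\nabla\chi+h\Delta\chi)\psi-\nabla\cdot\big(2h\vartheta\psi\nabla\chi+b_2\chi\vartheta\psi\big).
\]
Apply Lemma \ref{carl}, with the drift $b_1$, to $v=e^{-\Phi/h}\chi\vartheta\psi$. The term containing $b_2$ contributes at most
\[
C\sqrt h\,h^{-1}\|b_2\|_\infty\|v\|\le C\sqrt\delta\,\|v\|,
\]
and is absorbed. Since $\Phi\ge3$ where $\vartheta'\ne0$, we obtain
\[
\|v\|\le e^{C/h}\|\psi\|_{L^2(\omega\times(-L,L))}+Ce^{-3/h}\|\psi\|_{L^2(\Omega\times(-L,L))}.
\]
On $\Omega\times(0,1)$ we have $\Phi\le0$ and $\vartheta=1$. For small $\delta$, \eqref{energy} shows that $\|\psi(\tau)\|$ grows by a factor at most $e^{1/(2h)}$ on $(-L,L)$. Therefore
\begin{equation}\label{interp}
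\|\psi(L)\|\le e^{C/h}\|\psi\|_{L^2(\omega\times(-L,L))}+e^{-1/h}\|\psi(-L)\|.
\end{equation}

\textbf{Step 2: Iteration.} With $C$ as in \eqref{interp}, set
\[
C_2=C+2,\quad M_j=M(1+1/C_2)^j,\quad t_0=0,\quad t_{j+1}=t_j+2L/M_j.
\]
Take $M=C'(\Lambda_\eps(\B)+1/T)$ with $C'$ large, so that $t_j\le T$ for all $j$. Put $a_j=e^{-C_2M_j/\eps}\|\varphi(t_j)\|$. We use \eqref{interp} on $(t_j,t_{j+1})$ with the parameter $M_j$. Since $\sqrt{M_j}\le e^{M_j/\eps}$, it gives
\[
a_j\le e^{-M_j/\eps}\|\varphi\|_{L^2(\omega_T)}+a_{j+1}.
\]
As $a_j\to0$, summation gives $a_0\le C\|\varphi\|_{L^2(\omega_T)}$.
\end{proof}

\subsection{Dissipation}

\begin{proposition}\label{diss}
Let $\B\in L^\infty$ satisfy \eqref{F}. There are $C_*=C_*(\Omega,\omega,f)$ and $C$, independent of $\eps$ and $T$, such that $\K(\eps,T,\B)\le C\eps^{-d/2}$ for small $\eps$ and $T\ge C_*\Lambda_\eps(\B)$. If $\B$ is tangential with bounded divergence, then $\K(\eps,T,\B)\le C$ in the same range.
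\end{proposition}

\begin{proof}
Normalize $0\le f\le T_0$, and fix $s\in(0,1]$ with $s\|\nabla f\|_\infty^2\le1/4$. The function $\Theta(z)=(1+e^{-z})^{-1}$ satisfies $|\Theta''|\le\Theta'\le\Theta\le\min(1,e^z)$. Take $\chi\in C_c^\infty(U\cap\Omega;[0,1])$ equal to $1$ near $\Omega\setminus\omega$, and define
\[
\Psi=\chi\,\Theta\big(s(f-t/2)/\eps\big)+(1-\chi)(2-t)_+,\qquad\mathcal A=\partial_t-\eps\Delta+\B\cdot\nabla.
\]
On $U$, for small $\eps$,
\[
\mathcal A\big[\Theta\big(s(f-t/2)/\eps\big)\big]\ge\frac s\eps\Theta'\Big(\frac12-\eps|\Delta f|-s|\nabla f|^2\Big)\ge0.
\]
Set $k(t)=\exp\big(-s(t-2T_0-2)_+/(2\eps)\big)$. It follows that
\[
\mathcal A\Psi\ge-Ck(t)\mathbf 1_\omega,\qquad0\le\Psi\le Ck(t),\qquad\Psi\ge\tfrac13\ \text{ for }0\le t\le\eps.
\]

Test \eqref{adj} against $\Psi$ times a smooth approximation of $\operatorname{sign}\varphi$. Since $\nabla\Psi=0$ near $\Gamma$, we obtain Kato's inequality
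\[
\frac d{dt}\int_\Omega\Psi|\varphi|\ge\int_\Omega(\mathcal A\Psi)|\varphi|.
\]
Integration over $(\eps,T-1)$ gives
\[
\|\varphi(\eps)\|_{L^1}\le C\|\varphi\|_{L^2(\omega_T)}+Ck(T-1)\|\varphi(T-1)\|.
\]
By Proposition \ref{upper} on $(T-1,T)$, the last term is at most $C\|\varphi\|_{L^2(\omega_T)}$ when $T\ge C_*\Lambda_\eps(\B)$.

On $(0,\eps)$, Kato's inequality with weight $1$ gives $\|\varphi(t)\|_{L^1}\le\|\varphi(\eps)\|_{L^1}$. We also have $\frac d{dt}\|\varphi\|^2\ge\eps\|\varphi\|_{H^1}^2-C\eps^{-1}\|\varphi\|^2$. Nash's inequality $\|\varphi\|^{2+4/d}\le C\|\varphi\|_{H^1}^2\|\varphi\|_{L^1}^{4/d}$ then yields $\|\varphi(0)\|\le C\eps^{-d/2}\|\varphi(\eps)\|_{L^1}$. This proves the first assertion.

If $\B$ is tangential and $\lambda=\|\nabla\cdot\B\|_\infty<\infty$, testing against $\Psi\varphi$ gives
\[
\frac d{dt}\Big(e^{\lambda t}\int_\Omega\Psi\varphi^2\Big)\ge e^{\lambda t}\int_\Omega(\mathcal A\Psi)\varphi^2.
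\]
For $\lambda\eps\le s/4$, we have $e^{\lambda t}k(t)\le Ck(t)^{1/2}$. We integrate over $(0,T-1)$ and use Proposition \ref{upper} as before.
\end{proof}

\section{Concentrated solutions of the adjoint system}\label{S4}

In this section we assume \ref{H1}. Let $D_j$ be the ball of center $0$ and radius $jr$. After a translation, we may assume that $D_4\subset D$ and $4r\le1$. All the lower bounds follow from the next statement.

\begin{proposition}\label{key}
Let $\beta\ge1$. There are $c_0,C_0,M_0>0$ depending only on $d,r,\beta$ and, for $M\ge M_0$ and $0<\ell\le1/M$, steady fields $W=W_{M,\ell}\in C_c^\infty(D)^d$ with
\begin{equation}\label{Wb}
\|W\|_\infty\le C_0M\ell,\qquad\|W\|_{W^{1,\infty}}\le C_0M,
\end{equation}
which have the following property. Let $\B_0\in C_b^\infty(\R^{d+1})^d$ with $\|\B_0\|_{W^{1,\infty}}\le\beta$, let $\eta\in(0,1/2)$ and let $k\ge1$. There is $h_0>0$, independent of $M$ and $\ell$, such that whenever
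\begin{equation}\label{range}
h=\eps/M\le h_0\quad\text{and}\quad\nu:=\sqrt h/\ell\le h^\eta,
\end{equation}
some $R\in\X^\infty$ satisfies $\|R\|_{C^k}\le h$ and
\[
\K(\eps,c_0M,\B_0+W+R)>\exp(c_0M/\eps).
\]
\end{proposition}

\subsection{The oscillating field}
Let $\kappa\in(0,1)$ be a small constant depending only on $d$, to be fixed in Lemma \ref{sign}. Set $M_0=\max(\beta/\kappa,1/r)$ and
\[
\sigma=\frac\beta{\kappa M},\quad\Phi=-\frac\kappa2|x|^2-\sigma^2\tau,\quad q=-\kappa x,\quad\rho=\sqrt{\sigma^2+|q|^2},\quad p=\frac q\rho.
\]
Then $\ell\le\kappa\sigma$, $\ell\le r$, $\sigma\le1$ and $|p|\le1$. Define
\[
m=e_1+2p_1p,\qquad m^\perp=(-m_2,m_1,0,\dots,0).
\]
These vectors are orthogonal, with $1\le|m|\le3$ and $|m^\perp|\ge m_1\ge1$. With $\theta=x_1/\ell$, we put
\begin{align*}
w&=\ell\big[\sin\theta\;m+(20\sin\theta-5\sin2\theta)\,m^\perp\big],\\
a&=\cos\theta\;m+(20\cos\theta-10\cos2\theta)\,m^\perp.
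\end{align*}

Let $\chi_3\in C_c^\infty(D_4)$ equal $1$ near $\overline{D_3}$, and define $W=-M\chi_3w$. Since $|\nabla^jp|\le C_j(\kappa/\sigma)^j$, the bounds \eqref{Wb} hold. In the variables \eqref{scale}, we work with the drift
\[
b=\chi_3(b_0+w)+(1-\chi_3)q,\qquad b_0(x,\tau)=-M^{-1}\B_0(x,-\tau/M).
\]
On $D_3$, it corresponds to $\B_0+W$. Its values elsewhere are auxiliary, and are chosen so that $E=\rho^2-b\cdot q$ is constant outside $D_4$.

\begin{lemma}\label{sign}
If $\kappa$ is small enough, then at every point of $\overline{D_3}\times\R$ we have $\rho^2/2\le E\le2\rho^2$, and there is $\xi\in\R^d$ such that
\[
|\xi|^2=E,\qquad\mathcal I:=-\partial_\tau E-V\cdot\nabla E-2\xi\cdot DV\,\xi\ge\rho^2/4.
\]
\end{lemma}

\begin{proof}
The constants in this proof depend only on $d$. Since $\|b_0\|_{W^{1,\infty}}\le\kappa\sigma$ and $\ell\le\kappa\sigma$, we have
\[
|b|+|\partial_\tau b|\le C\kappa\rho,\qquad Db\,y=y_1a+O(\kappa|y|)\quad(y\in\R^d).
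\]
Thus $E=\rho^2(1+O(\kappa))$ and $V=-2\rho p+O(\kappa\rho)$. Using $Dq=-\kappa I$, we find
\[
\mathcal I=q\cdot Db\,V-2\xi\cdot Db\,\xi-\kappa(|V|^2+4|\xi|^2)+q\cdot\partial_\tau b.
\]
Because $d\ge2$, the minimum of $2y_1(a\cdot y)$ over unit vectors $y$ is $a_1-|a|$. Taking $\xi=\sqrt E\,y$ for a minimizer, we get
\[
\rho^{-2}\mathcal I=|a|-a_1-2p_1(a\cdot p)+O(\kappa)=|a|-a\cdot m+O(\kappa).
\]
It remains to check that $|a|-a\cdot m\ge1/2$. With $c=\cos\theta$, we have $a=cm+20(\frac12+c-c^2)m^\perp$.
\begin{itemize}
\item If $c\ge0$, then $|a|\ge10$ and $a\cdot m\le9$.
\item If $-1/4\le c\le0$, then $|a|\ge15/4$ and $a\cdot m\le0$.
\item If $c\le-1/4$, then $|a|\ge1/4$ and $a\cdot m\le-1/4$.\qedhere
\end{itemize}
\end{proof}

\subsection{Local quasimodes}
From now on, \eqref{range} holds and $h$ is small. In particular, $M\le1/\ell\le h^{-1/2}$ and $\sigma^2\ge h$. Constants may depend on $d,r,\beta,\B_0,\eta$, but not on $h,M,\ell$ or on the base points below. A smooth function $F$ depending on these parameters is called \emph{negligible} if
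\[
|\nabla_{x,\tau}^jF|\le C_{j,N}\,h^N(1+|x|)^{C_j}\quad\text{for all }j,N.
\]

\begin{lemma}\label{quasi}
For each $z_0=(x_0,\tau_0)\in\overline{D_2}\times\R$, there are $v^0,\dots,v^d\in C_c^\infty(D_3\times\R;\mathbb C)$ such that:
\begin{enumerate}[label=(\arabic*)]
\item each $P_\Phi v^i$ is negligible, and $|\nabla_{x,\tau}^jv^i|\le C_jh^{-j}$;
\item at every point within distance $\sqrt d\,h$ of $z_0$, the matrix with rows $(v^i,\nabla v^i)$ has a determinant of modulus at least $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Rescaling.} Let $\rho_0,V_0,E_0$ be the values of $\rho,V,E$ at $z_0$, and let $\xi$ be given there by Lemma \ref{sign}. Introduce
\[
X=\Big(\frac{x-x_0}\ell,\frac{\rho_0(\tau-\tau_0)}\ell\Big),\qquad Y=(Y',Y_{d+1})=\frac X\nu.
\]
We look for functions of the form
\[
v=\exp\Big(\frac{\mathrm i}h\,\xi\cdot\big(x-x_0-(\tau-\tau_0)V_0\big)\Big)A(Y).
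\]
By \eqref{conj}, the operator $\rho_0^{-1}\sqrt h\,P_\Phi$ acts on the amplitude $A$ as
\[
\mathcal L=F(\nu Y)\cdot\nabla_Y+\nu^{-1}G(\nu Y)+\nu\frac\ell{\rho_0}\big(G_1(\nu Y)-\Delta_{Y'}\big),
\]
where, as functions of $X$,
\[
F=\Big(\frac{V-2\mathrm i\xi}{\rho_0},1\Big),\quad G=\frac{\mathrm i(V-V_0)\cdot\xi-(E-E_0)}{\rho_0\ell},\quad G_1=\nabla\cdot b+d\kappa.
\]
Since $M\rho_0\ge1$, the functions $(b-b(z_0))/\ell$ and $(q-q(x_0))/\ell$ are bounded in $C^\infty(\{|X|\le1\})$. Moreover, $\ell$, $|b(z_0)|$, $|q(x_0)|$ and $|\xi|$ are $O(\rho_0)$, and $E-\sigma^2$ is a quadratic form in $(b,q)$. Hence $F,G,G_1$ are bounded in $C^\infty(\{|X|\le1\})$, uniformly in all parameters.

As $G(0)=0$, Taylor's formula gives an expansion $\mathcal L\sim\sum_{j\ge0}\nu^j\mathcal L_j$ into operators with polynomial coefficients. Its first term is
\[
\mathcal L_0=\zeta\cdot\nabla_Y+c\cdot Y,\qquad\zeta=F(0),\quad c=\nabla_XG(0).
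\]
Here $c=(\rho_0^{-1}\nabla,\rho_0^{-2}\partial_\tau)(\mathrm iV\cdot\xi-E)(z_0)$, so Lemma \ref{sign} gives
\[
\operatorname{Re}(\overline\zeta\cdot c)=\rho_0^{-2}\mathcal I\ge1/4.
\]

\textbf{Step 2: The leading Gaussian.} The vectors $\operatorname{Re}\zeta=(V_0/\rho_0,1)$ and $\operatorname{Im}\zeta=(-2\xi/\rho_0,0)$ are bounded, and their Gram determinant is at least $2$. Put
\[
\lambda=|\zeta|^{-2}\operatorname{Re}(\overline\zeta\cdot c),\qquad c'=-\mathrm i(c-\lambda\zeta).
\]
Then $\overline\zeta\cdot c'$ is real, which means that $\operatorname{Re}\zeta\cdot\operatorname{Im}c'=\operatorname{Im}\zeta\cdot\operatorname{Re}c'$. This is the compatibility condition for the existence of a real symmetric matrix $H'$ with $H'\zeta=c'$, and $H'$ can be chosen uniformly bounded. Let $H=\lambda I+\mathrm iH'$ and $\mathcal G=\exp(-Y\cdot HY/2)$. Then $H\zeta=c$, and $\lambda$ is bounded below by a positive constant. For every polynomial $\pi$,
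\[
\mathcal L_0(\pi\mathcal G)=(\zeta\cdot\nabla_Y\pi)\,\mathcal G.
\]

\textbf{Step 3: Higher orders.} Since $\zeta_{d+1}=1$, the operator $\zeta\cdot\nabla_Y$ has the right inverse $\pi\mapsto\int_0^{Y_{d+1}}\pi(Y-s\zeta)\,ds$ on polynomials. It annihilates the $d+1$ polynomials
\[
1,\quad Y_1-\zeta_1Y_{d+1},\quad\dots,\quad Y_d-\zeta_dY_{d+1}.
\]
Take $\pi_0$ to be one of these, and solve recursively
\[
\mathcal L_0(\pi_j\mathcal G)=-\sum_{n=1}^j\mathcal L_n(\pi_{j-n}\mathcal G).
\]
Let $\chi\in C_c^\infty(\{|X|<1\})$ equal $1$ near $0$, and set $A=\chi(\nu Y)\,\mathcal G\sum_{j\le J}\nu^j\pi_j$. The Gaussian absorbs the polynomial growth of the Taylor remainders and the errors due to $\chi$. Therefore
\[
\|A-\pi_0\mathcal G\|_{C^J}\le C_J\nu,\qquad\|\mathcal LA\|_{C^J}\le C_J\nu^{J+1}.
\]
Choose $J=J(h)\to\infty$ so slowly that $C_J\le h^{-\eta/2}$. As $\nu\le h^\eta$, this proves (1).

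Let $A^0,\dots,A^d$ correspond to the $d+1$ choices of $\pi_0$. By column operations, the determinant in (2) has modulus $h^{-d/2}|\det(A^i,\nabla_{Y'}A^i)|$. For $|Y|\le C\sqrt h$, the last matrix tends uniformly to the identity. This proves (2).
\end{proof}

\subsection{A nondegenerate superposition}
Let $k_0=d^2+6d+4$ and $\varrho=h^{k_0+d+5}$. We call the intervals $I_n=(nh-\varrho,nh+\varrho)$, $n\in\mathbb Z$, the \emph{windows}.

\begin{lemma}\label{super}
There is a real function $v\in C_c^\infty(D_3\times\R)$ such that $P_\Phi v$ is negligible, $|\nabla_{x,\tau}^jv|\le C_jh^{-j-d-2}$, and
\begin{equation}\label{trans}
|v|+|\nabla v|\ge h^{k_0}\quad\text{on }\overline{D_2}\times I_n,\ \text{ whenever }|nh|\le2M^2.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{quasi} at the $O(h^{-d-2})$ points $z$ of $h\mathbb Z^{d+1}\cap(\overline{D_2}\times[-2M^2,2M^2])$. Set
\[
v=\operatorname{Re}\sum_{z,i}c_{z,i}v^{z,i},
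\]
where the $c_{z,i}$ are independent and uniformly distributed in the complex unit disc. The first two properties hold for all values of the coefficients. In particular, $|v|+|\nabla v|$ is Lipschitz in $(x,\tau)$ with constant $h^{-d-5}$.

Fix a point $(x,nh)$ with $x\in\overline{D_2}$ and $|nh|\le2M^2$. It lies within $\sqrt d\,h$ of one of the points $z$. Condition on the coefficients attached to all the other points. Then $(v,\nabla v)(x,nh)$ is the real part of an affine function of $(c_{z,i})_i\in\mathbb C^{d+1}$. Its linear part has norm at most $C/h$ and determinant of modulus at least $1$. This complex random vector thus has a bounded density, supported in a ball of radius $C/h$. Hence
\[
\mathbb P\big((|v|+|\nabla v|)(x,nh)\le3h^{k_0}\big)\le Ch^{(k_0-1)(d+1)}.
\]
We sum over the $O(h^{-2})$ values of $n$ and over a $\varrho$-dense subset of $\overline{D_2}$ with $O(\varrho^{-d})$ points. The total is at most $Ch^{k_0-d^2-6d-3}=Ch<1$. So, for some choice of the coefficients, $|v|+|\nabla v|>3h^{k_0}$ at all these points. The Lipschitz bound then gives \eqref{trans}.
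\end{proof}

\subsection{Proof of Proposition \ref{key}}
Let $g=e^{\Phi/h}$, and let $\langle\cdot\rangle$ denote the average in $x$ for the centered Gaussian measure of covariance $(h/\kappa)I$. Since $P_b$ is in divergence form,
\begin{equation}\label{mass}
\frac d{d\tau}\langle z\rangle-\frac{\sigma^2}h\langle z\rangle=\langle P_\Phi z\rangle
\end{equation}
for every smooth $z$ whose derivatives have polynomial growth.

\medskip
\textbf{Step 1: Removing the mean.} For $v$ as in Lemma \ref{super}, identity \eqref{mass} gives
\[
\langle v\rangle(\tau)=-\int_0^\infty e^{-\sigma^2s/h}\langle P_\Phi v\rangle(\tau+s)\,ds.
\]
This function is negligible, because $\sigma^2\ge h$. Thus $\bar v=v-\langle v\rangle$ has zero mean. Since $E$ is constant outside $D_4$, all the derivatives of $P_\Phi\bar v$ are $O(h^N)$ for every $N$, uniformly on $\R^{d+1}$.

\medskip
\textbf{Step 2: Confining the error to the windows.} For $n\in\mathbb Z$, let $v_n$ be the bounded solution of
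\[
P_\Phi v_n=0\ \text{ in }\R^d\times\big((n-1)h,(n+2)h\big),\qquad v_n=\bar v\ \text{ at }\tau=(n-1)h.
\]
In the variables $(x,\tau)/h$, this interval has length $3$, and $hP_\Phi$ is the heat operator plus a drift and a potential. The potential is uniformly bounded, and so are all the derivatives of positive order of both coefficients. The Feynman--Kac formula, differentiated in space, therefore bounds each spatial $C^j$ norm of $v_n-\bar v$ by that of the source, uniformly in these variables. Time derivatives are then read from the equation, whose drift grows linearly. Hence $v_n-\bar v$ is negligible, uniformly in $n$. By \eqref{mass}, $\langle v_n\rangle=0$.

Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. Set $\vartheta_n(\tau)=\vartheta((\tau-nh)/\varrho)$ and
\[
\hat v=\sum_n(\vartheta_n-\vartheta_{n+1})v_n,\qquad F:=P_\Phi\hat v=\sum_n\vartheta_n'(v_n-v_{n-1}).
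\]
Both $\hat v-v$ and $F$ are negligible. Moreover, $\langle F\rangle=0$, and $F$ vanishes outside the middle halves of the windows.

\medskip
\textbf{Step 3: Writing the error as a divergence.} We use the Ornstein--Uhlenbeck semigroup, as in Stein's method:
\[
\Pi_sF(x)=\big\langle F\big(e^{-s}x+\sqrt{1-e^{-2s}}\,\cdot\,\big)\big\rangle.
\]
Its generator is $(h/\kappa)g^{-1}\nabla\cdot(g\nabla\,\cdot\,)$. It satisfies $\nabla\Pi_s=e^{-s}\Pi_s\nabla$, and $\Pi_sF\to\langle F\rangle=0$ as $s\to\infty$. Consequently, $\psi=g\hat v$ satisfies
\[
P_b\psi=gF=\nabla\cdot(g\mathbf f),\qquad\mathbf f=-\frac h\kappa\int_0^\infty e^{-s}\,\Pi_s\nabla F\,ds.
\]
The field $\mathbf f$ is negligible and vanishes outside the middle halves of the windows.

\medskip
\textbf{Step 4: Absorbing the error into the velocity.} We now work on $Q=D_2\times(-M^2,M^2)$. We have $\nabla\psi=g(\nabla\hat v+q\hat v/h)$. So \eqref{trans} gives $\psi^2+|\nabla\psi|^2\ge h^Cg^2$ in the windows. Define
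\[
A=\frac{g\mathbf f}{\psi^2+|\nabla\psi|^2}
\]
in the windows, and $A=0$ elsewhere. This field is smooth, and $gA$ is negligible. The factors $g^{\pm1}$ cancel in the product of any derivative of $A$ with any derivative of $\psi$, so all such products are negligible on $Q$. In particular, the following are negligible:
\begin{gather*}
\lambda=\frac1{2h}\big(2A\cdot\nabla\psi+\psi\,\nabla\cdot A\big),\qquad S_{ij}=A_i\partial_j\psi-A_j\partial_i\psi,\\
R_0=\psi A+\frac1{2h}\big(2A\,\partial_\tau\psi+\psi\,\partial_\tau A\big)-\frac12(\nabla\cdot A)\nabla\psi-h\nabla\lambda+\lambda b.
\end{gather*}
Let $\tilde\psi=(1+\lambda)\psi$. Since $\lambda\psi=\frac1{2h}\nabla\cdot(\psi^2A)$, we have
\begin{align*}
P_b\tilde\psi&=\nabla\cdot\Big[(\psi^2+|\nabla\psi|^2)A+\frac1{2h}\partial_\tau(\psi^2A)-h\nabla(\lambda\psi)+\lambda\psi b\Big]\\
&=\nabla\cdot\big[S\nabla\psi+\psi R_0\big].
\end{align*}
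The matrix $S$ is antisymmetric, so $\sum_{i,j}\partial_i\partial_j(\psi S_{ij})=0$. This says that $\nabla\cdot(S\nabla\psi)=-\nabla\cdot(\psi\operatorname{div}S)$, where $(\operatorname{div}S)_i=\sum_j\partial_jS_{ij}$. We obtain the exact equation
\begin{equation}\label{exact}
P_{b-R_1}\tilde\psi=0\ \text{ in }Q,\qquad R_1=\frac{R_0-\operatorname{div}S}{1+\lambda}.
\end{equation}
Both $R_1$ and $g^{-1}\tilde\psi-v$ are negligible on $Q$.

\medskip
\textbf{Step 5: Return to the adjoint system.} Let $\chi_1\in C_c^\infty(D_2)$ equal $1$ on $D_1$. Let $\tilde\chi\in C_c^\infty(Q)$ have uniformly bounded derivatives and equal $1$ on $\operatorname{supp}\chi_1\times[-M^2/2,0]$. Define
\[
R(x,t)=M(\tilde\chi R_1)(x,-Mt),\qquad\tilde\varphi(x,t)=\chi_1(x)\tilde\psi(x,-Mt),
\]
and $\B=\B_0+W+R$. Since $M\le h^{-1/2}$, we have $\|R\|_{C^k}\le h$ for small $h$. Also $\|\B\|_\infty\le\beta+C_0+1$.

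Let $T=c_0M$ with $c_0\le1/2$. By \eqref{exact}, $\tilde\varphi$ solves \eqref{adj} on $(0,T)$ up to a source supported in $r\le|x|\le2r$. As $\sigma^2MT=c_0\beta^2/\kappa^2$, this source is bounded by
\[
h^{-C}\exp\Big(\frac1h\Big(\frac{c_0\beta^2}{\kappa^2}-\frac{\kappa r^2}2\Big)\Big).
\]
We fix $c_0$ so that
\[
c_0\big(\beta^2/\kappa^2+(\beta+C_0+1)^2\big)\le\kappa r^2/8.
\]
Let $\varphi$ be the solution of \eqref{adj} with $\varphi_T=\tilde\varphi(T)$. Since $T/\eps=c_0/h$, Duhamel's formula and \eqref{energy} give
\[
\sup_{0\le t\le T}\|\varphi(t)-\tilde\varphi(t)\|\le e^{-\kappa r^2/(4h)}.
\]
As $\tilde\varphi=0$ on $\omega$, it follows that $\|\varphi\|_{L^2(\omega_T)}\le\sqrt T\,e^{-\kappa r^2/(4h)}$.

Finally, we use \eqref{trans} at $(0,0)$ and the bound on the second derivatives of $v$. They show that $|v(\cdot,0)|\ge h^C$ on some ball of radius $h^C$ contained in $\{|x|\le h\}$. On this ball $g(\cdot,0)\ge1/2$, so $\|\varphi(0)\|\ge h^{C'}$. Since $c_0\le\kappa r^2/8$, we conclude that $\K(\eps,T,\B)>e^{c_0/h}$ for small $h$.\qed

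\section{Proof of main results}\label{S5}

In each case we apply Baire's theorem to sets $\mathcal U_n$, which are open by Lemma \ref{basic}. By \eqref{Wb} and the concavity of $\mu$,
\begin{equation}\label{Wmu}
\|W_{M,\ell}\|_\mu\le C_0M\Big(\ell+\frac{2\ell}{\mu(\ell)}\Big),\qquad\|W_{M,\ell}\|_{C^\alpha}\le3C_0M\ell^{1-\alpha}.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
Let $\mathcal U_n$ be the set of $Z\in\X_\mu$ such that $\K(\eps,n,\B_0+Z)>e^{n/\eps}$ for some $\eps<1/n$. To prove that it is dense, take $Z\in\X^\infty$ and apply Proposition \ref{key} to $\B_0+Z$, with $\eta=1/4$ and $k=1$.

First fix $M\ge M_0$ with $c_0M\ge n$. Next choose $\ell$ so small that $\|W\|_\mu$ is as small as desired. This is possible by \eqref{Wmu}, since $\ell/\mu(\ell)\to0$. For all small $\eps$, condition \eqref{range} holds and $Z+W+R\in\mathcal U_n$. Moreover, $\|R\|_\mu\to0$ as $\eps\to0$. Thus $\bigcap_n\mathcal U_n$ is a dense $G_\delta$ set. Its elements have the required property because $\K$ is nonincreasing in $T$.\qed

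\begin{remark}\label{steady}
The field $W$ is steady, and $k$ is arbitrary. The same argument therefore applies to pairs $(W,R)$, where $W$ lies in the closure of $C_c^\infty(D)^d$ for $\|\cdot\|_\mu$ and $R\in\X^\infty$. The conclusion of Theorem \ref{T1} holds for $Z=W+R$ and a generic such pair.
\end{remark}

\subsection{Proof of Theorem \ref{T2}}
(1) Let $\B_1$ be the mollification of $\B$ at the scale $\ell=\eps^{1/(1+\alpha)}$. Then
\[
\Lambda_\eps(\B)\le C(\ell^{\alpha-1}+\eps^{-1}\ell^{2\alpha})\le C\eps^{-\gamma}.
\]
We conclude with Propositions \ref{upper} and \ref{diss}.

(2) Let $\mathcal U_n$ be the set of $Z\in\X^\alpha$ such that, for some $\eps<1/n$,
\[
\K(\eps,\eps^{-\gamma+1/n},\B_0+Z)>\exp(\eps^{-1-\gamma+1/n}).
\]
Given $Z\in\X^\infty$, put $s=\frac12\min(\gamma,1/n)$ and
\[
M=\eps^{-\gamma+s},\qquad\ell=\eps^{\frac1{1+\alpha}-\frac{2s}3},\qquad h=\frac\eps M=\eps^{1+\gamma-s}.
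\]
As $\eps\to0$, we have $M\to\infty$, and
\[
M\ell\le M\ell^{1-\alpha}\le\eps^{s/3},\qquad\sqrt h/\ell=\eps^{s/6}\le h^{s/12}.
\]
So Proposition \ref{key} applies to $\B_0+Z$ for small $\eps$, with $\eta=s/12$ and $k=1$. Since $s<1/n$, it gives $Z+W+R\in\mathcal U_n$. By \eqref{Wmu}, $\|W+R\|_{C^\alpha}\to0$. Hence $\mathcal U_n$ is dense, and $\bigcap_n\mathcal U_n$ is the required set.\qed

\subsection{Proof of Theorem \ref{T3}}
Part (1) follows from Proposition \ref{diss}, since $\Lambda_\eps(\B)\le1+\|\B\|_{W^{1,\infty}}$.

For part (2), use Proposition \ref{key} with $\beta=\|\B_0\|_{W^{1,\infty}}+1$, and set $\Lambda_0=\max(2,2C_0M_0)$. Take $M=\Lambda/(2C_0)$, and fix $\ell\le1/M$ with $C_0M\ell\le\delta/2$. Let $W=W_{M,\ell}$, and consider the open set
\[
\mathcal O=\{R\in\X^\infty:\|R\|_{W^{1,\infty}}<\min(1,\delta/2)\}.
\]
Let $\mathcal U_n$ consist of the $R\in\mathcal O$ such that $\K(\eps,c_0M,\B_0+W+R)>e^{c_0M/\eps}$ for some $\eps<1/n$. The same field $W$ serves for all the base fields $\B_0+R$ with $R\in\mathcal O$, and $k$ is arbitrary. So each $\mathcal U_n$ is dense in $\mathcal O$. For $R\in\bigcap_n\mathcal U_n$, the field $Z=W+R$ has the required norms, and
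\[
\Tu(\B_0+Z)\ge c_0M=\frac{c_0}{2C_0}\Lambda.\qed
\]

\section{Open problems}

The following questions are not settled by our arguments.
\begin{itemize}
\item Does Theorem \ref{T1} hold for divergence-free velocities? Both the field $w$ and the correction $R_1$ use compressibility.
\item Does it hold for steady velocities? A steady construction would impose the additional constraint $V\cdot\xi=0$ in Lemma \ref{sign}.
\item What happens for bounded time-dependent velocities when $d=1$? In that case Lemma \ref{sign} has no direction to choose for $\xi$.
\item Can the loss $\eps^\delta$ in Theorem \ref{T2} be removed?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Al} Alinhac, S.: Non-unicit\'e du probl\`eme de Cauchy. Annals of Mathematics, 117, 77--108 (1983)

\bibitem{BG} Banerjee, A., \& Garofalo, N.: Quantitative uniqueness for parabolic equations with H\"older potentials. arXiv:2604.12230 (2026)

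\bibitem{BP} B\'arcena-Petisco, J. A.: Cost of null controllability for parabolic equations with vanishing diffusivity and a transport term. ESAIM: Control, Optimisation and Calculus of Variations, 27, 106 (2021)

\bibitem{CG} Coron, J.-M., \& Guerrero, S.: Singular optimal control: a linear 1-D parabolic--hyperbolic example. Asymptotic Analysis, 44, 237--257 (2005)

\bibitem{Do} Donaldson, S. K.: Symplectic submanifolds and almost-complex geometry. Journal of Differential Geometry, 44, 666--705 (1996)

\bibitem{DZZ} Duyckaerts, T., Zhang, X., \& Zuazua, E.: On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials. Annales de l'Institut Henri Poincar\'e C, 25, 1--41 (2008)

\bibitem{EBBM} Et-Tahri, F., B\'arcena-Petisco, J. A., Boutaayamou, I., \& Maniar, L.: On uniform null-controllability of tangential transport-diffusion equations with vanishing viscosity limit. arXiv:2308.07497 (2023)

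\bibitem{EBBM2} Et-Tahri, F., B\'arcena-Petisco, J. A., Boutaayamou, I., \& Maniar, L.: On uniform null controllability of transport-diffusion equations with vanishing viscosity limit. arXiv:2412.16660 (2024)

\bibitem{FGGP} Fern\'andez-Cara, E., Gonz\'alez-Burgos, M., Guerrero, S., \& Puel, J.-P.: Null controllability of the heat equation with boundary Fourier conditions: the linear case. ESAIM: Control, Optimisation and Calculus of Variations, 12, 442--465 (2006)

\bibitem{Gr} Gromov, M.: Partial Differential Relations. Springer, Berlin (1986)

\bibitem{GL} Guerrero, S., \& Lebeau, G.: Singular optimal control for a transport-diffusion equation. Communications in Partial Differential Equations, 32, 1813--1836 (2007)

\bibitem{Ho} H\"ormander, L.: Linear Partial Differential Operators. Springer, Berlin (1963)

\bibitem{IY} Imanuvilov, O. Yu., \& Yamamoto, M.: Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations. Publications of the RIMS, 39, 227--274 (2003)

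\bibitem{KL} Koike, K., \& Laheurte, V.: Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355 (2026)

\bibitem{KX} Kukavica, I., \& Xu, Q.: The sharp logarithmic loss in vanishing order for real planar Schr\"odinger equations. arXiv:2611.33801 (2026)

\bibitem{LL} Laurent, C., \& L\'eautaud, M.: On uniform observability of gradient flows in the vanishing viscosity limit. Journal de l'\'Ecole polytechnique -- Math\'ematiques, 8, 439--506 (2021)

\bibitem{Me} Meshkov, V. Z.: On the possible rate of decay at infinity of solutions of second order partial differential equations. Mathematics of the USSR-Sbornik, 72, 343--361 (1992)

\bibitem{Mi} Miller, L.: A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. Discrete and Continuous Dynamical Systems B, 14, 1465--1485 (2010)

\bibitem{Vo} Vodev, G.: Semiclassical resolvent estimates for the magnetic Schr\"odinger operator. arXiv:2501.07271 (2025)

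\end{thebibliography}
\end{document}
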